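# Certifying Optimality in Degenerate Semidefinite Programs via Local Rank Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Monteiro showed that a regular local minimum of the factorization $X=RR^T$ of a semidefinite program (SDP) is optimal if it remains a local minimum after one zero column is appended. We remove the regularity hypothesis. If the constraint gradients have $d$ independent linear dependencies, counted after facial reduction, then $k$ zero columns suffice whenever $k(k+3)/2>d$, and this is best possible for every $d$. The result follows from a constructive, local version of the Barvinok–Pataki theorem for strictly feasible SDPs. That theorem also covers nearly feasible and nearly degenerate points, and its bounds do not involve the $k(k+3)/2-1$ smallest singular values of the constraint Jacobian. We give consequences for the Lovász theta, maximum cut and minimum bisection SDPs.

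**Keywords:** semidefinite programming, low-rank factorization, degeneracy, local minima, rank reduction.

## 1 Introduction

Low-rank factorization has become one of the standard ways to solve large semidefinite programs. Following Burer and Monteiro [5], one replaces the problem

$$\min\{C\bullet X : A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\} \tag{1}$$

by the nonlinear program

$$(N_r)\qquad \min\{C\bullet(RR^T): A_i\bullet(RR^T)=b_i,\ i=1,\dots,m,\ R\in\Re^{n\times r}\}.$$

Because $(N_r)$ is nonconvex, one needs a way to recognize the local minima that solve (1). The basic test is [5, Proposition 2.5]. Suppose that a local minimum $R$ is *regular*, meaning that $A_1R,\dots,A_mR$ are linearly independent. If $[R,0]$ is a local minimum of $(N_{r+1})$, then $RR^T$ is optimal. This test underlies the methods that raise the rank gradually.

Later versions of the test keep a hypothesis of the same kind. Journée, Bach, Absil, and Sepulchre [9] and Boumal, Voroninski, and Bandeira [4] prove it for rank-deficient second-order critical points on smooth feasible sets. The recent work of Xu, Sanderson, Zhang, and Rosen [15] also assumes regularity. In [4], the test is used to show that smooth problems with $r(r+1)/2>m$ have no nonoptimal second-order critical points for almost every $C$. Cifuentes [7] and Cifuentes and Moitra [8] extend this to more general programs and to approximate critical points, taking Lagrange multipliers as given. Waldspurger and Waters [14] and O'Carroll, Srinivas, and Vijayaraghavan [10] show that the order of the rank bound and the genericity of $C$ are both needed.

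Less is known at irregular points, where suitable multipliers need not exist. Burer and Monteiro [6] prove without regularity that, if $r(r+1)/2>m$, a nonoptimal local minimum lies in a positive-dimensional face on which the cost is constant. Tang and Toh show how to escape the singular points of the graph equipartition problem [12]. For general SDPs they describe such an extension as challenging, and they remove the singular points by perturbing $b$ at random [13]. Degeneracy is common in applications, and it is one of the reasons given in [5] for not using the test on the Lovász theta SDP. We therefore ask three questions.

**Q1** How many zero columns certify optimality at an irregular point?

**Q2** Does the answer persist, with explicit bounds, at points that are only nearly irregular or nearly feasible?

**Q3** What happens for the problem classes studied in [5]?

To answer Q1, we measure irregularity by an integer $d$ called the defect. If (1) has a positive definite feasible point, then $d=m-\dim\operatorname{span}\{A_iR\}$. Otherwise the same count is made after facial reduction. Assume that (1) has a finite optimal value, and let $R$ be a local minimum of $(N_r)$ of rank $s=r-k$. We prove that $RR^T$ is optimal if

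$$d<\frac{k(k+3)}2\qquad\text{or}\qquad m<\frac{(r+1)(r+2)}2-\frac{s(s+1)}2 .$$

For all $s\ge1$ and $k\ge0$, there is a counterexample with equality in both places (Theorem 2.7). The test of [5] is the case $d=0$, $k=1$. One column in fact handles $d\le1$, two handle $d\le4$, and about $\sqrt{2d}$ handle defect $d$, whatever the values of $n$ and $m$. By comparison, moving straight toward an optimal solution can require about $\sqrt{2m}$ new columns, and the index conditions for abnormal minima in [1] lead to a number linear in $d$.

Our answer to Q2 is Theorem 2.2, which is the source of the defect criterion. For a strictly feasible SDP, it turns a feasible matrix at small distance $\delta$ from a positive semidefinite matrix of rank $s$ into a feasible matrix of rank at most $s+k$. The cost increases by $O(\delta^2)$. The constants ignore the $k(k+3)/2-1$ smallest singular values of the constraint Jacobian, so the theorem also gives new information at regular but ill-conditioned points.

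As for Q3, one zero column always suffices for minimum bisection. About $\sqrt{2j}$ suffice for a strictly feasible maximum cut relaxation with $j$ arbitrary extra equations. For the Lovász theta SDP, we give graphs on which our count is exact to within one column.

Our arguments build on the dimension count of Barvinok [2] and Pataki [11] and on the facial reduction of Borwein and Wolkowicz [3]. The criterion in terms of $m$ adapts the extreme point approach of [6], and it reaches a face dimension bound proved in [4] for smooth problems. The main new step is to run the dimension count on the ill-conditioned constraints alone, while keeping all constraints exactly satisfied.

Section 2 states the local low-rank theorem, derives the optimality conditions, and shows that they are sharp. Section 3 proves the theorem by means of an algorithm. Section 4 treats the three problem classes, and Section 5 closes with some remarks.

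### 1.1 Notation and terminology

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $A\bullet B=\operatorname{trace}(A^TB)$, and $\tau(p)=p(p+1)/2$. The Frobenius and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The $i$-th largest eigenvalue of $Y$ is $\lambda_i(Y)$, taken to be $0$ if $i>n$. The vector of all ones is $e$. Once a matrix $X\succeq0$ has been fixed, $\Pi$ denotes the orthogonal projector onto its null space. A matrix $R\in\Re^{n\times r}$ of rank $s$ has $k=r-s$ *spare columns*. A rotation of $R$ turns these into zero columns.

## 2 The Nonlinear Formulation at Degenerate Points

In this section, we first describe the low-rank feasible matrices near a given matrix. We then use this description to study the local minima of $(N_r)$.

### 2.1 The SDP problem and its low-rank feasible points

We assume throughout that the $A_i$ are linearly independent and that (1) has a finite optimal value. Let $\mathcal L=\operatorname{span}\{A_1,\dots,A_m\}$. We use the classical low-rank theorem in the following form.

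**Theorem 2.1** ([2, 11]) *Let a nonempty compact set be defined by $Y\succeq0$ and $p$ linear equations. Then every linear function attains its minimum over this set at some $Y$ with $\tau(\operatorname{rank}Y)\le p$.*

This theorem counts every constraint and does not say where $Y$ lies. Our local version counts only the constraints that are ill-conditioned at a given matrix $X$. Its hypotheses are as follows.

- **(A1)** We have $\|C\|\le1$, and there is a feasible $X^\circ\succeq\beta I$ with $\beta>0$ and $\operatorname{trace}(X^\circ)\le1$.
- **(A2)** The matrix $X\succeq0$ has rank $s$ and trace at most $1$. There are $\sigma\in(0,1]$ and a subspace $\mathcal M$ of codimension $j$ in $\mathcal L$ such that $\|AX\|\ge\sigma\|A\|$ for all $A\in\mathcal M$.
- **(A3)** The positive integer $k$ satisfies $k(k+3)/2>j$.

The bounds on $\|C\|$ and on the traces are normalizations, and $X$ need not be feasible. If $X=RR^T$, then $\|AR\|^2=A\bullet(AX)\le\|A\|\|AX\|$. Hence the subspace in (A2) exists whenever the map $A\mapsto AR$ on $\mathcal L$ has at most $j$ singular values below $\sqrt\sigma$. Up to a factor of two, this map is the adjoint of the Jacobian of the orthonormalized constraints.

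**Theorem 2.2** *Assume (A1)–(A3). Let $Y^0$ be feasible with $\|Y^0-X\|_*\le\delta$, and let $t>0$ satisfy $6\delta/\sigma\le t\le\beta\sigma/100$. Then there is a feasible $Y$ of rank at most $s+k$ such that*

$$\|Y-X\|\le2t,\qquad C\bullet Y\le C\bullet Y^0+\frac{51\,\delta^2}{\sigma^2t}. \tag{2}$$

*Moreover, for each $\epsilon>0$, the algorithm of Section 3.2 finds a feasible $Y$ satisfying (2) and $\lambda_{s+k+1}(Y)<\epsilon$ after at most $(t\sigma/(2\epsilon))^2$ updates.*

The proof is given in Section 3. Since the loss in (2) is quadratic in $\delta$, it cannot cancel a linear gain.

**Corollary 2.3** *Assume (A1)–(A3) with $X$ feasible. Let $\bar X$ be feasible with $\operatorname{trace}(\bar X)\le1$ and $\gamma=C\bullet(X-\bar X)>0$. Then, for each $0<t\le\beta\sigma/100$, there is a feasible $Y$ of rank at most $s+k$ with*

$$\|Y-X\|\le2t,\qquad C\bullet Y\le C\bullet X-\frac{t\sigma^2\gamma^2}{816}.$$

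**Proof.** Take $\theta=t\sigma^2\gamma/408$, $Y^0=X+\theta(\bar X-X)$ and $\delta=2\theta$. Since $\gamma\le2$, we have $\theta\le1$ and $6\delta/\sigma\le t$. By (2),

$$C\bullet(Y-X)\le-\theta\gamma+\frac{204\,\theta^2}{\sigma^2t}=-\frac{\theta\gamma}2. \qquad ∎$$

### 2.2 Optimality conditions

Let the columns of $P$ be an orthonormal basis for the sum of the ranges of all feasible matrices. Replacing $C$, $A_i$ and $X$ by $P^TCP$, $P^TA_iP$ and $P^TXP$, and deleting redundant equations, gives an equivalent *reduced SDP*. It has a positive definite feasible point, obtained by averaging finitely many feasible matrices. We define the *defect* of a feasible $R$ as

$$d(R)=\dim\{A\in P^T\mathcal LP: AP^TR=0\}. \tag{3}$$

The defect is unchanged when zero columns are appended. If (1) is strictly feasible, it equals $m-\dim\operatorname{span}\{A_iR\}$.

Regular points have defect zero. Indeed, the constraint map is open at a regular point, so $\tilde R\tilde R^T+\epsilon I$ is feasible for some $\tilde R$ and some $\epsilon>0$. Thus (1) is strictly feasible and the preceding formula applies.

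The constant rank hypothesis of [4] allows no irregular point with a spare column. To see this, suppose that $AR=0$ for some nonzero $A\in\mathcal L$, and choose $z\ne0$ and $v$ with $Rz=0$ and $Av\ne0$. A matrix annihilates $R+\epsilon vz^T$, where $\epsilon\neq0$, exactly when it annihilates both $R$ and $v$. So the gradients have larger rank there than at $R$.

The correspondence between local minima in $R$ and in $X$ was established in [6]. We need a quantitative form of it.

**Lemma 2.4** *Let $R\in\Re^{n\times r}$ and $X=RR^T$. Every $Y\succeq0$ of rank at most $r$ that is sufficiently close to $X$ can be written as $\tilde R\tilde R^T$, where $\tilde R\in\Re^{n\times r}$ and*

$$\|\tilde R-R\|^2=\Pi\bullet Y+O(\|Y-X\|^2).$$

**Proof.** By the singular value decomposition, we may assume that $R$ is zero apart from a leading positive diagonal block $\Sigma$ of order $s$. Partition $Y$ accordingly. For $Y$ near $X$, we have $Y_{11}\succ0$. The Schur complement $Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$ is positive semidefinite of rank at most $r-s$, so it equals $FF^T$ for some $F$ with $r-s$ columns. Set

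$$\tilde R=\begin{pmatrix}Y_{11}^{1/2}&0\\ Y_{21}Y_{11}^{-1/2}&F\end{pmatrix}.$$

Then $\tilde R\tilde R^T=Y$ and $\|\tilde R-R\|^2=\operatorname{trace}(Y_{22})+\|Y_{11}^{1/2}-\Sigma\|^2$. The claim follows because the square root is smooth near $\Sigma^2$. ∎

The next proposition, with $\mu=0$, is the extension of [5, Proposition 2.5]. Positive values of $\mu$ cover points that are only approximately local minima.

**Proposition 2.5** *Let $R$ be feasible for $(N_r)$ with $k$ spare columns, where $k(k+3)/2>d(R)$. Let $X=RR^T$ and $\mu\ge0$. Suppose that $R$ is a local minimum of*

$$\tilde R\mapsto C\bullet(\tilde R\tilde R^T)+\mu\|\tilde R-R\|^2 \tag{4}$$

*on the feasible set of $(N_r)$. Then $C\bullet X\le C\bullet\bar X+\mu\operatorname{trace}(\bar X)$ for every feasible $\bar X$. If (1) is strictly feasible, there is also a $y\in\Re^m$ such that $S=C-\sum_iy_iA_i$ satisfies $SR=0$ and $S\succeq-\mu I$.*

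**Proof.** We claim that $X$ is optimal for the cost $C_\mu=C+\mu\Pi$. Suppose that some feasible $\bar X$ is better. Pass to the reduced SDP, and scale the cost and the variable so that the normalizations of Corollary 2.3 hold. Let $\mathcal M$ be a complement of the space in (3). The map $A\mapsto AX$ is injective on $\mathcal M$, so (A2) holds with $j=d(R)$ and some $\sigma>0$.

Apply the corollary and return to the original problem. For some $c>0$ and all small $t>0$, we obtain feasible matrices $Y_t$ of rank at most $r$ with

$$\|Y_t-X\|=O(t),\qquad C_\mu\bullet(Y_t-X)\le-ct.$$

Factor $Y_t$ by Lemma 2.4. The factors tend to $R$, and the function (4) changes by $C_\mu\bullet(Y_t-X)+O(t^2)$. This is negative for small $t$, which contradicts local minimality and proves the claim.

The first assertion now follows from $\Pi\bullet X=0$ and $\Pi\bullet\bar X\le\operatorname{trace}(\bar X)$. Under strict feasibility, strong duality gives $S'=C_\mu-\sum_iy_iA_i\succeq0$ with $S'X=0$, and we take $S=S'-\mu\Pi$. ∎

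When the rank is large compared with $\sqrt m$, a second criterion can require fewer columns. Let $\mathcal N$ be the space of matrices in $\mathcal L^\perp$ whose range lies in that of $X$. Its dimension $f$ is the dimension of the smallest face of the feasible set containing $X$. The first condition below corresponds to the one in [4, Theorem 1.6], which concerns second-order critical points of smooth problems.

**Proposition 2.6** *Let $R$ be a local minimum of $(N_r)$ of rank $s$, and let $X=RR^T$. If $m+f+1<\tau(r+1)$, or if $m<\tau(r+1)-\tau(s)$, then $X$ is optimal for (1).*

**Proof.** By Lemma 2.4, $X$ is a local minimum among the feasible matrices of rank at most $r$. These include $X+W$ for all small $W\in\mathcal N$, so $C\perp\mathcal N$.

Assume the first condition, and suppose that a feasible $\bar X$ has smaller cost. Then $H=\bar X-X$ lies in $\mathcal L^\perp\setminus\mathcal N$, and hence $\Pi\bullet\bar X>0$. Choose a complement $\mathcal K$ of $\mathcal N$ in $\mathcal L^\perp$ that contains $H$. For $0\le\theta\le1$, define

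$$F_\theta=\{Y\succeq0: Y-X\in\mathcal K,\ \Pi\bullet Y=\theta\,\Pi\bullet\bar X\}.$$

Then $F_0=\{X\}$ and $X+\theta H\in F_\theta$. The union of the $F_\theta$ is closed and convex. Any recession direction $D$ of this union satisfies $D\succeq0$, $D\in\mathcal K$ and $\Pi\bullet D=0$, so $D\in\mathcal K\cap\mathcal N=\{0\}$. The union is therefore compact.

Each $F_\theta$ is defined by $m+f+1$ equations. For $\theta>0$, Theorem 2.1 gives $Y_\theta\in F_\theta$ of rank at most $r$ with $C\bullet Y_\theta\le C\bullet(X+\theta H)<C\bullet X$. By compactness, $Y_\theta\to X$ as $\theta\to0$, which is a contradiction.

Now assume the second condition. If $b\ne0$, then $X\notin\mathcal N$, so $f\le\tau(s)-1$ and the first condition holds. If $b=0$, then $X\in\mathcal N$ and so $C\bullet X=0$. In that case the feasible set is a cone, and the finite optimal value is also $0$. ∎

Together, the two criteria answer Q1 exactly.

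**Theorem 2.7** *Fix integers $s,m\ge1$ and $k,d\ge0$, and let $r=s+k$. The following are equivalent.*

*(i) For every SDP (1) with at most $m$ constraints and finite optimal value, each local minimum of $(N_r)$ with rank $s$ and defect at most $d$ yields an optimal solution of (1).*

*(ii) At least one of the inequalities $d<k(k+3)/2$ and $m<\tau(r+1)-\tau(s)$ holds.*

**Proof.** Propositions 2.5 and 2.6 show that (ii) implies (i). For the converse, let $\ell=k(k+3)/2=\tau(k+1)-1$, and let $B_1,\dots,B_\ell$ be an orthonormal basis of the traceless matrices in $\mathcal S^{k+1}$. Partition $Y\in\mathcal S^{r+1}$ with diagonal blocks $Y_{11}\in\mathcal S^s$ and $Z\in\mathcal S^{k+1}$, and consider

$$\min\{-\operatorname{trace}(Z):\operatorname{trace}(Y)=1,\ Y_{12}=0,\ B_i\bullet Z=0,\ i=1,\dots,\ell,\ Y\succeq0\}. \tag{5}$$

There are $1+s(k+1)+\ell=\tau(r+1)-\tau(s)$ constraints. The matrix $I/(r+1)$ is feasible, and the optimal value is $-1$.

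Let $X=RR^T$ be the feasible matrix with blocks $I/s$ and $0$. A combination of the constraint matrices annihilates $X$ exactly when it involves only the $B_i$, so $d(R)=\ell$. For feasible $Y$ near $X$, the block $Y_{11}$ is nonsingular and $Z$ is a multiple of the identity. Thus $\operatorname{rank}Y\le r$ forces $Z=0$, and $R$ is a local minimum of $(N_r)$ with value $0$. This violates (i) whenever (ii) fails. ∎

The theorem leads to the following version of the rank-increasing scheme of [5].

0. Choose $r$ so that $(N_r)$ is feasible, and find a local minimum $R$.
1. Compute the rank and defect of $R$. If (ii) holds, stop.
2. Append zero columns until (ii) holds, descend to a local minimum $R$ of the enlarged problem, and return to step 1.

Step 2 increases $r$, and (ii) always holds once $r\ge m$. Provided that the local minima can be found, the scheme therefore stops at an optimal solution, with no regularity assumption.

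### 2.3 Why the hypotheses are needed

A variation of (5) shows that Corollary 2.3 cannot ignore one more singular value, even at regular points. It also shows that the reduction in (3) cannot be omitted.

**Proposition 2.8** *Let $k\ge1$ and $s=1$.*

*(a) For each $\omega>0$, there is an instance with a regular point $R$ that satisfies all hypotheses of Corollary 2.3, except that $j=k(k+3)/2$. The numbers $n,\beta,\sigma,\gamma$ do not depend on $\omega$. Every feasible $Y$ with rank at most $k+1$ and $\|Y-X\|<1$ satisfies $C\bullet Y\ge C\bullet X-\omega\sqrt{k+1}$.*

*(b) There is an SDP for which $(N_{k+1})$ has a nonoptimal local minimum $R$ of rank one with $\dim\operatorname{span}\{A_iR\}=m-1$.*

**Proof.** Take (5) with $s=1$, and give the first row the index $0$. Add $\ell$ rows and columns indexed by $w_1,\dots,w_\ell$, and include them in the trace constraint. Replace $B_i\bullet Z=0$ by $B_i\bullet Z+\omega Y_{0w_i}=0$, and divide the cost by $\sqrt{k+1}$.

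Let $X=e_0e_0^T$. The constraint matrices map $e_0$ to nonzero multiples of distinct coordinate vectors, so this point is regular. Take $X^\circ=I/n$, and let $\bar X$ have $Z=I/(k+1)$ and zeros elsewhere. Let $\mathcal M$ be spanned by the constraints that do not involve $\omega$. These choices give $\beta,\sigma,\gamma>0$ independent of $\omega$.

For $Y$ as in (a), we have $Y_{00}>0$, and $Y$ has a block diagonal principal submatrix with blocks $Y_{00}$ and $Z$. So $Z$ is singular, and its traceless part has the eigenvalue $-\operatorname{trace}(Z)/(k+1)$. Hence

$$\frac{\operatorname{trace}(Z)}{k+1}\le\Big(\sum_i(B_i\bullet Z)^2\Big)^{1/2}\le\omega\|Y\|\le\omega,$$

which proves (a).

For (b), add the constraint $\sum_iY_{w_iw_i}=0$, whose gradient at $R$ is zero. It forces the new rows to vanish, so the problem becomes equivalent to (5). ∎

## 3 The Rank Reduction Method

In this section, we prove Theorem 2.2, and its hypotheses are in force throughout. Each update perturbs the current matrix on a subspace of dimension $k+1$. A congruence compensates for the constraints in $\mathcal M$, and a dimension count handles the remaining $j$ constraints. The second-order error is absorbed by a small move toward $X^\circ$. A merit function with a concave term shows that the gain exceeds the price of this move.

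### 3.1 The merit function and the search direction

Define

$$Q(D)=\|D\|^2+\frac{25}{\sigma^2}\Big(2(\Pi\bullet D)^2-\|\Pi D\Pi\|^2\Big),\qquad \Phi(Y)=t\,C\bullet(Y-X)+Q(Y-X).$$

We call $Y$ *admissible* if it is feasible and $\Phi(Y)\le\Phi(Y^0)$.

**Proposition 3.1** *Every admissible $Y$ satisfies (2), as well as*

$$\|\Pi Y\Pi\|\le\Pi\bullet Y\le\frac{2t\sigma}5,\qquad -\frac{t^2}4\le\Phi(Y)\le2t^2. \tag{6}$$

**Proof.** Both $\|Y^0-X\|$ and $|\Pi\bullet(Y^0-X)|$ are at most $\delta$, so $Q(Y^0-X)\le51\delta^2/\sigma^2$. Since $\delta\le t\sigma/6$, this gives

$$\Phi(Y^0)\le\frac{t^2}6+\frac{51\,t^2}{36}\le2t^2.$$

Let $D=Y-X$. We have $\Pi D\Pi=\Pi Y\Pi\succeq0$, so $\|\Pi D\Pi\|\le\Pi\bullet Y=\Pi\bullet D$. It follows that

$$Q(D)\ge\|D\|^2+\frac{25}{\sigma^2}(\Pi\bullet Y)^2.$$

With $\rho=Q(D)^{1/2}$, we obtain $\rho^2-t\rho\le\Phi(Y)\le2t^2$. Thus $\Phi(Y)\ge-t^2/4$ and $\rho\le2t$. This proves (6) and the first inequality in (2). The second follows from $\Phi(Y)\le\Phi(Y^0)$ and $Q(D)\ge0$. ∎

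We next show that a matrix of too large a rank has a direction of negative curvature for $\Phi$, along which semidefiniteness is lost only at second order.

**Proposition 3.2** *Let $Y$ be admissible with $\lambda_{s+k+1}(Y)\ge\epsilon>0$. Then $\epsilon\le\Pi\bullet Y$, and there is a symmetric $\Delta\in\mathcal L^\perp$ such that*

$$Y\pm\epsilon\Delta\succeq-\frac{2\epsilon^2}{\sigma^2}I,\qquad Q(\Delta)\le-\frac{12}{\sigma^2}. \tag{7}$$

**Proof.** Let $D=Y-X$. By Proposition 3.1 and $\beta\le1$, we have $\|D\|\le\sigma/50$ and $\|Y\|\le1.02$.

The span of the first $s+k+1$ eigenvectors of $Y$ meets the null space of $X$ in dimension at least $k+1$. Let $U$ be a subspace of this intersection of dimension $k+1$, with orthogonal projector $\Pi_U$. Then $Y\succeq\epsilon\Pi_U$, which gives $\epsilon\le\Pi\bullet Y$. Let $\mathcal W$ be the space of symmetric matrices with range in $U$.

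We first treat the constraints in $\mathcal M$. For $B\in\mathcal M$, let $T(B)$ be the orthogonal projection of $BXY+YXB$ onto $\mathcal M$. By (A2), $\|BD\|\le\|BX\|/50$, and so

$$B\bullet T(B)=2\|BX\|^2+2(BD)\bullet(BX)\ge\|BX\|^2\ge\sigma^2\|B\|^2. \tag{8}$$

Hence $T$ is invertible on $\mathcal M$. For each $W\in\mathcal W$, there is therefore a unique $B\in\mathcal M$, depending linearly on $W$, such that

$$\Delta=W+GY+YG^T,\qquad G=BX,$$

is orthogonal to $\mathcal M$. By (8) and (A2), $\|G\|^2\le-B\bullet W\le\|G\|\|W\|/\sigma$, so $\|G\|\le\|W\|/\sigma$.

The requirements $\Delta\perp\mathcal L$ and $\Pi\bullet\Delta=0$ now amount to $j+1$ homogeneous linear equations in $W$. By (A3), $\dim\mathcal W=k(k+3)/2+1>j+1$. We may therefore fix a solution with $\|W\|=1$.

Since $Y\succeq\epsilon\Pi_U$, we have $Y\pm\epsilon W\succeq0$. Since $XW=0$, we also have $GW=0$. Consequently,

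$$0\preceq(I\pm\epsilon G)(Y\pm\epsilon W)(I\pm\epsilon G)^T=Y\pm\epsilon\Delta+\epsilon^2GYG^T.$$

The first part of (7) follows because $\|GYG^T\|\le1.02/\sigma^2$.

Finally, $\|\Delta\|\le1+2.04/\sigma$, so $\|\Delta\|^2\le10/\sigma^2$. Because $\Pi W\Pi=W$ and $Y\Pi=D\Pi$,

$$\|\Pi\Delta\Pi\|\ge1-2\|G\|\|D\|\ge0.96.$$

Together with $\Pi\bullet\Delta=0$, this yields $Q(\Delta)\le(10-25\cdot0.9)/\sigma^2\le-12/\sigma^2$. ∎

### 3.2 The algorithm and its convergence

Given $\epsilon>0$, set $\eta=2\epsilon^2/(\beta\sigma^2)$ and $Y=Y^0$, and repeat the following steps.

(i) If $\lambda_{s+k+1}(Y)<\epsilon$, stop.

(ii) Compute $\Delta$ as in Proposition 3.2, and form $Y_\pm=(1-\eta)(Y\pm\epsilon\Delta)+\eta X^\circ$.

(iii) Replace $Y$ by whichever of $Y_+$ and $Y_-$ has the smaller value of $\Phi$.

Each update requires one eigenvalue decomposition and the solution of linear equations.

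**Proposition 3.3** *An update applied to an admissible matrix produces an admissible matrix and decreases $\Phi$ by at least $9\epsilon^2/\sigma^2$.*

**Proof.** Proposition 3.2 and (6) give $\epsilon\le2t\sigma/5\le\beta\sigma^2/250$, so $\eta\le\beta\sigma^2/1000$. Both $Y_+$ and $Y_-$ satisfy the linear equations. By (7), $Y\pm\epsilon\Delta\succeq-\eta\beta I$, while $\eta X^\circ\succeq\eta\beta I$. Hence both are feasible.

Let $D=Y-X$ and $H=X^\circ-Y$, so that $Y_\pm=Y+\eta H\pm(1-\eta)\epsilon\Delta$. As $\Phi$ is quadratic,

$$\frac{\Phi(Y_+)+\Phi(Y_-)}2=\Phi(Y+\eta H)+(1-\eta)^2\epsilon^2Q(\Delta)\le\Phi(Y+\eta H)-\frac{11\epsilon^2}{\sigma^2}. \tag{9}$$

It remains to bound the effect of the move along $H$. Since $X^\circ\bullet X\ge0$, we have $\|H\|\le\sqrt2+\|D\|\le2$. Both $\Pi\bullet X^\circ$ and $\Pi\bullet Y$ lie in $[0,1]$, so $|\Pi\bullet H|\le1$. In particular, $Q(H)\le54/\sigma^2$. By (2) and (6), the derivative of $\Phi$ at $Y$ along $H$ satisfies

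$$\begin{aligned}
\Phi'(Y)[H]&=t\,C\bullet H+2D\bullet H+\frac{25}{\sigma^2}\Big(4(\Pi\bullet Y)(\Pi\bullet H)-2(\Pi Y\Pi)\bullet H\Big)\\
&\le2t+8t+\frac{25}{\sigma^2}\cdot8\cdot\frac{2t\sigma}5\ \le\ \frac{90t}\sigma\ \le\ 0.9\beta.
\end{aligned}$$

Therefore

$$\Phi(Y+\eta H)-\Phi(Y)\le\eta\Big(0.9\beta+\frac{54\eta}{\sigma^2}\Big)\le\eta\beta=\frac{2\epsilon^2}{\sigma^2}.$$

Combining this with (9) proves the proposition. ∎

**Proof of Theorem 2.2.** All iterates are admissible, so they satisfy (2). By (6), the total decrease of $\Phi$ is at most $9t^2/4$. Proposition 3.3 then limits the number of updates to $(t\sigma/(2\epsilon))^2$. As $\epsilon\to0$, the outputs remain bounded. Any limit point is feasible, satisfies (2), and has $\lambda_{s+k+1}=0$. ∎

## 4 Three Classes of SDPs

In this section, we apply the results to the problem classes used for the experiments in [5].

### 4.1 The Lovász theta SDP

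For a graph with edge set $E$, the problem is

$$\min\{-e^TXe:\operatorname{trace}(X)=1,\ X_{ij}=0\ \ \forall\,(i,j)\in E,\ X\succeq0\}. \tag{10}$$

The matrix $I/n$ is feasible, so no reduction is needed. The one-column test can nevertheless fail by an arbitrary number of columns.

**Proposition 4.1** *Let $N\ge5$ be odd, and take the complement of the disjoint union of an edge and an $N$-cycle. Then (10) has a nonoptimal feasible point of rank one and defect $N(N-1)/2$ that gives a local minimum of $(N_{k+1})$ for every $k\le N-3$.*

**Proof.** Denote the edge by $\{u,v\}$ and the cycle by $1,\dots,N$. A feasible $Y$ is block diagonal, with a block $Y'$ on $\{u,v\}$ and a block $Z$ supported on the diagonal and the cycle. Let $X=xx^T$ with $x=(e_u+e_v)/\sqrt2$, so that $e^TXe=2$.

A matrix $A\in\mathcal L$ annihilates $x$ exactly when its diagonal is zero and $A_{iu}=-A_{iv}$ for $i=1,\dots,N$. The defect is thus $N+N(N-3)/2=N(N-1)/2$.

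The adjacency matrix $K$ of the cycle has least eigenvalue $-2\cos(\pi/N)$. So $Y'=0$ and $Z=(I+K/(2\cos(\pi/N)))/N$ define a feasible point with $e^TYe=1+1/\cos(\pi/N)>2$. Hence $X$ is not optimal.

Now let $Y$ be feasible, close to $X$, and of rank at most $N-2$. Then $Y'\ne0$, so $\operatorname{rank}Z\le N-3$. The submatrix of $Z$ with rows $2,\dots,N-1$ and columns $3,\dots,N$ is triangular of order $N-2$, with diagonal entries $Z_{i,i+1}$. One of these entries must vanish. The off-diagonal support of $Y$ is then bipartite. If $z\in\{\pm1\}^{N+2}$ is a two-coloring of it, then $0\le z^TYz=2-e^TYe$. This proves local minimality. ∎

At this defect, Proposition 2.5 asks for $N-1$ spare columns, and the example shows that at least $N-2$ are needed.

Proposition 2.6 excludes nonoptimal local minima for $r\ge m$. The next result shows that this order is correct for (10), even on trees. In particular, a rank of order $\sqrt m$, as used in [5], does not exclude them.

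**Proposition 4.2** *For each $a\ge2$, there is a tree for which (10) has $m=2a+1$ constraints and $(N_r)$ has a nonoptimal local minimum for every $2\le r\le a$.*

**Proof.** Take the edges $(v,p_i)$ and $(p_i,q_i)$ for $i=1,\dots,a$. The stable set $\{v,q_1,\dots,q_a\}$ gives a feasible point of value $-(a+1)$.

Choose a unit vector $u\in\Re^r$ and unit vectors $w_1,\dots,w_a\in u^\perp$, the first $r$ of which form a regular simplex. Let the rows of $R$ be

$$R_v=0,\qquad R_{p_i}=\frac{u+w_i}{2\sqrt a},\qquad R_{q_i}=\frac{u-w_i}{2\sqrt a}.$$

Then $R$ is feasible with value $-a$. For feasible $\tilde R$ near $R$, the rows $\tilde R_{p_i}$ span $\Re^r$, which forces $\tilde R_v=0$. Since $\tilde R_{p_i}\perp\tilde R_{q_i}$,

$$\|\tilde R^Te\|^2\le a\sum_i\|\tilde R_{p_i}+\tilde R_{q_i}\|^2=a.$$

So $R$ is a local minimum. ∎

### 4.2 The maximum cut SDP relaxation with side constraints

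Scale the maximum cut constraints to read $\operatorname{diag}(X)=e/n$, and add $j$ arbitrary linear equations. The added equations may destroy regularity, but the following bounds hold uniformly over the feasible set.

**Proposition 4.3** *Suppose that this SDP satisfies (A1), and let $k(k+3)/2>j$. Then every local minimum of $(N_r)$ with at least $k$ spare columns is optimal. If a feasible $X$ has rank $s$ and optimality gap $\gamma>0$, then some feasible $Y$ of rank at most $s+k$ satisfies*

$$\|Y-X\|\le\frac\beta{50n},\qquad C\bullet Y\le C\bullet X-\frac{\beta\gamma^2}{81600\,n^3}.$$

**Proof.** Let $\mathcal M$ consist of the diagonal matrices. For $A\in\mathcal M$, the diagonal of $AX$ is that of $A/n$. Hence the defect is at most $j$, and (A2) holds with $\sigma=1/n$. Apply Proposition 2.5, and Corollary 2.3 with $t=\beta/(100n)$. ∎

### 4.3 The minimum bisection SDP relaxation

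Here the constraints are $\operatorname{diag}(X)=e$ and $e^TXe=0$. The gradient $2ee^TR$ of the last constraint vanishes at every feasible point. Contrary to a remark in [5, Section 4.3], no feasible point is therefore regular. The one-column test is valid all the same. Tang and Toh [12] analyze the singular points of this problem directly, whereas we need only compute the defect.

**Proposition 4.4** *For the minimum bisection relaxation with any cost matrix, every local minimum of $(N_r)$ with a spare column is optimal.*

**Proof.** All feasible matrices annihilate $e$, and $(nI-ee^T)/(n-1)$ is feasible. So the columns of $P$ span $e^\perp$. The space in (3) consists of the matrices $P^T\operatorname{Diag}(y)P$ for which $\operatorname{Diag}(y)R=ew^T$ for some $w$. If such a $y$ has $y_1=0$, then $w=0$, and hence $y=0$ because the rows of $R$ are nonzero. Thus $d(R)\le1$, and Proposition 2.5 applies. ∎

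## 5 Final Remarks

We have shown that the regularity hypothesis of the zero-column test can be exchanged for additional columns, and we have found the exact worst-case number required. For strictly feasible problems, the same number of columns removes the influence of small singular values.

The results have some limits. The optimality conditions concern local minima, and we do not claim that a given solver reaches one. The method of Section 3 needs a positive definite feasible point and a starting matrix $Y^0$, and it attains the rank bound exactly only in the limit. It is a rank reduction procedure rather than an SDP solver. We also do not know whether the powers of $\beta$ and $\sigma$ in Theorem 2.2 are best possible, or whether the number of updates can be made polynomial in $\log(1/\epsilon)$ with the same number of columns.
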